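# Standpoint Reasoning via Nested Sequents: A Tight Trade-off between Analytic Cuts and Proof Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Propositional standpoint logic represents knowledge held from several, possibly conflicting, perspectives. Lyon and Gómez Álvarez gave it a cut-free nested sequent calculus and a proof-search algorithm that follows one coloring of the input along a thread of quadratic length. We show that one coloring does not suffice for correctness. We replace it with a two-level coloring, which also covers Boolean combinations of standpoints and finds counter-models in non-deterministic quadratic time. For a valid input with $n$ subformulae, $m$ of them modal, and any $0\le c\le m$, the runs of our algorithm fuse into a proof of height at most $(m-c+4)n$ with $c$ analytic cuts per thread. Taking $c=m$ gives proofs of linear height.

For tree-shaped proofs, and $n$ at least a sufficiently large constant times $m+1$, this trade-off is optimal: the worst-case height and the logarithm of the worst-case number of threads are both $\Theta(n(m-c+1))$. Cut-free proofs therefore need $2^{\Theta(n^2)}$ threads, while analytic cut reduces this to $2^{\Theta(n)}$. The exponent in our running time is also optimal, assuming the Nondeterministic Strong Exponential Time Hypothesis. All lower bounds hold already for S5.

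## 1 Introduction

**Standpoint Logic.** Sources that disagree can be used together if we record which perspective supports which claim. Standpoint logic [GR21] does this with formulae $\Box_s\varphi$ and $\Diamond_s\varphi$, which say that $\varphi$ is unequivocal, respectively conceivable, from standpoint $s$. A standpoint is a set of *precisifications*, and the universal standpoint $*$ contains them all.

**Example 1.** Let $p$ and $q$ say that a paint sample is green, respectively blue. Each description is conceivable, but nobody accepts both at once. This situation is consistent, so its negation
$$\varphi_0:=\Diamond_*(p\land q)\lor(\Box_*\neg p\lor\Box_*\neg q)$$
is invalid. In a counter-model, $p\land q$ must fail for different reasons at different precisifications.

Validity in standpoint logic is coNP-complete [GR21], even with unions, intersections and differences of standpoints [GRS22]. Our concern is the cost of *certifying* an answer with a proof or a counter-model.

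**Nested Sequents and Proof Theory.** The closest earlier work is that of Lyon and Gómez Álvarez [LG22]. Their algorithm colors one conjunct of each active conjunction as active, and then builds one *thread*, that is, one branch of a nested sequent proof. On input $\Phi$, the thread has length $O(|\Phi|^2)$ and total size $O(|\Phi|^4)$. Their main theorem states that an open thread gives a counter-model, and that the threads fuse into a proof if all are closed. They leave complex standpoints as future work. The later coNP proof-search of van der Giessen, Jalali and Kuznets [GJK23] for S5 and other extensions of K5 also has a quadratic bound on thread length.

The fusion claim of [LG22] fails on Example 1 (Prop. 1). Choosing conjuncts separately in each component repairs it, but the resulting proofs can have $2^{\Theta(n^2)}$ threads, where $n$ is the number of subformulae. We determine when this cost can be avoided. Throughout, proofs are trees, cuts are on subformulae of the input, and $m$ is the number of modal subformulae.

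Our first contribution is an algorithm that covers complex standpoints and runs in non-deterministic quadratic time on a random access machine. For each $c\le m$, it yields proofs of height at most $(m-c+4)n$ with $c$ cuts per thread. For $c=m$, threads have length at most $4n$ and contain $O(n^2)$ formulae, whatever the standpoint hierarchy.

Our second contribution is a matching lower bound. For a constant $C$, all $c\le m$ and all $n\ge C(m+1)$, some valid inputs require $2^{\Omega(n(m-c+1))}$ threads, even if cuts on literals are not counted. Linear height is thus optimal, and reaching it takes $m-O(1)$ cuts in the worst case.

As in [LG22], $n$ counts a repeated subformula once. Our third contribution is a cut-free lower bound of $2^{\Omega(\ell^2/\log\ell)}$ threads in terms of the written length $\ell$. It rules out any repair that assembles cut-free proofs from one thread for each of $2^{O(\ell)}$ colorings. Finally, we show that non-deterministic time $O(\ell^{2-\varepsilon})$ would refute the Nondeterministic Strong Exponential Time Hypothesis (NSETH) [C+16].

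Several ingredients are known. Guessing the values of modal subformulae and checking witnesses separately is familiar from small models for S5 [Lad77] and from autoepistemic logic [Nie92]. Analytic cut has been studied for S5 [Tak92] and as a way to shorten classical tableaux [DM94]. Our lower bounds use the Prover–Delayer method [PI00], which has also been applied to modal resolution [Sig19], and parity formulae on expanders [Tse68, Urq87]. These formulae give classical lower bounds of $2^{\Omega(n)}$. The main technical work here is to force that cost to be paid repeatedly along a thread. To our knowledge, the resulting bounds are new even for S5.

**Organization of Paper.** Sect. 2 defines the logic and Sect. 3 the calculus. Sect. 4 gives the algorithm and the upper bounds. Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Standpoint Logic

**Definition 1 (Syntax).** A *vocabulary* $\mathcal V=\langle\mathcal P,\mathcal S\rangle$ consists of a set of propositional variables and a finite set of standpoint symbols containing $*$. For $p\in\mathcal P$ and $s\in\mathcal S$, formulae are given by
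$$\varphi::=p\mid\neg p\mid s\mid\neg s\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Box_s\varphi\mid\Diamond_s\varphi .$$
The first four forms are *literals* and the last two are *modal*. A formula is *basic* if it contains no literal $s$ or $\neg s$. The *complement* $\overline\varphi$ is obtained by exchanging each literal and operator with its dual. A *sharpening statement* has the form $s\preceq s'$ with $s,s'\in\mathcal S\setminus\{*\}$.

**Definition 2 (Size and Length).** Let $\mathrm{sufo}(\varphi)$ be the set of subformulae of $\varphi$, where literals have no proper subformulae. The *size* of $\varphi$ is $|\varphi|:=|\mathrm{sufo}(\varphi)|$. Its *length* is the number of nodes in its syntax tree.

**Definition 3 (Semantics).** A *model* $\langle\Pi,\sigma,\delta\rangle$ consists of a set $\Pi$ of precisifications and maps $\sigma:\mathcal S\to2^\Pi\setminus\{\emptyset\}$ and $\delta:\mathcal P\to2^\Pi$, with $\sigma(*)=\Pi$. At $\pi\in\Pi$:

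- $p$ holds iff $\pi\in\delta(p)$, and $s$ holds iff $\pi\in\sigma(s)$;
- $\neg$, $\lor$ and $\land$ are interpreted classically;
- $\Box_s\varphi$ holds iff $\varphi$ holds at every member of $\sigma(s)$;
- $\Diamond_s\varphi$ holds iff $\varphi$ holds at some member of $\sigma(s)$.

The model satisfies $s\preceq s'$ iff $\sigma(s)\subseteq\sigma(s')$.

The basic formulae are those of [LG22]. The additional literals express complex standpoints, as in the translation of [GR25]. Given an expression $e$ built from standpoint symbols with $\cup$, $\cap$ and $\setminus$, let $\hat e$ be the corresponding Boolean formula, and put
$$\Box_e\varphi:=\Box_*(\overline{\hat e}\lor\varphi),\qquad \Diamond_e\varphi:=\Diamond_*(\hat e\land\varphi).$$
The formula $\Box_{e_1}\hat e_2$ then says that $e_1$ sharpens $e_2$. These abbreviations have linear cost.

## 3 Nested Sequent Systems

A *nested sequent* has the form
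$$\Gamma\vdash\Sigma_0,(s_1)[\Sigma_1],\dots,(s_k)[\Sigma_k],$$
where $\Gamma$ is a set of sharpening statements and each $\Sigma_i$ is a finite multiset of formulae. Its *components* are the *root* $(*,\Sigma_0)$ and the *nestings* $(s_i,\Sigma_i)$.

A *falsification* of the sequent is a model of $\Gamma$ together with, for each component $(t,\Sigma)$, a precisification in $\sigma(t)$ at which every member of $\Sigma$ fails. The sequent is *valid* if it has no falsification. In particular, $\Gamma\vdash\varphi$ is valid iff $\varphi$ holds throughout every model of $\Gamma$.

**Definition 4.** Let $\preceq^*_\Gamma$ be the least preorder on $\mathcal S$ that contains $\Gamma$ and places every symbol below $*$. Put
$$\mathrm{st}(t,\Sigma):=\{s\mid t\preceq^*_\Gamma s,\text{ or }s'\preceq^*_\Gamma s\text{ for some }\neg s'\in\Sigma\}.$$
A component $(t,\Sigma)$ is *initial* if $\Sigma$ contains both $p$ and $\neg p$ for some $p$, or contains a literal $s$ with $s\in\mathrm{st}(t,\Sigma)$.

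The calculus has the following rules, read from conclusion to premises. Premises retain everything in the conclusion.

| Rule | Condition on the conclusion | Premises |
|---|---|---|
| $(id)$ | Some component is initial. | None. |
| $(\lor)$ | A component contains $\psi\lor\chi$. | Add $\psi$ and $\chi$ to it. |
| $(\land)$ | A component contains $\psi\land\chi$. | Add $\psi$ to it in one premise, and $\chi$ in the other. |
| $(\Box_s)$ | $\Box_s\psi$ occurs in some component. | Add a nesting $(s)[\psi]$. |
| $(n_s)$ | None. | Add a nesting $(s)[\emptyset]$. |
| $(\Diamond_s)$ | $\Diamond_s\psi$ occurs in some component. | Add $\psi$ to a component $(t,\Sigma)$ with $s\in\mathrm{st}(t,\Sigma)$. |
| $(cut)$ | None. | Add $\psi$ to a component in one premise, and $\overline\psi$ to it in the other. |

All cuts are *analytic*: in a proof of $\Gamma\vdash\varphi$, we require $\psi\in\mathrm{sufo}(\varphi)$. On basic formulae, the cut-free rules form the calculus $\mathsf{NS}(\mathcal V)$ of [LG22], with its three diamond rules written as one.

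A *proof* is a finite tree of inferences whose leaves are instances of $(id)$. A *thread* is a path from its conclusion to a leaf. The *height* of a proof is the greatest number of inferences other than $(id)$ on a thread. A proof of height $h$ has at most $2^h$ threads.

**Theorem 1 (Soundness).** *Every provable sequent is valid.*

*Proof.* In a falsification, the precisification chosen for $(t,\Sigma)$ belongs to $\sigma(s)$ for every $s\in\mathrm{st}(t,\Sigma)$. Hence an instance of $(id)$ has no falsification, and a falsification of the conclusion of $(\Diamond_s)$ falsifies its premise. For $(\lor)$, $(\land)$ and $(cut)$, a falsification of the conclusion falsifies some premise by classical reasoning. For $(\Box_s)$, extend it with a member of $\sigma(s)$ at which $\psi$ fails. For $(n_s)$, use any member of $\sigma(s)$. ∎

**Lemma 1.** *Suppose that $\psi$ and $\overline\psi$ occur in the same component of a sequent, or that $\psi$ is modal and they occur in arbitrary components. Then the sequent has a cut-free proof of height at most $2|\psi|$.*

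*Proof.* We use induction on $|\psi|$. For literals, apply $(id)$. For $\chi\lor\xi$ and its complement, apply $(\lor)$ and then $(\land)$. For $\Box_s\chi$ and its complement, apply $(\Box_s)$ and then $(\Diamond_s)$ to the new nesting. In both cases, each resulting sequent has a smaller complementary pair in one component. ∎

## 4 Automating Standpoint Logic via Two-Level Coloring

We first explain why the coloring method has to change.

**Proposition 1.** *On the invalid formula $\varphi_0$, the proof-search of [LG22] returns* True *for every proper coloring. Hence Lem. 2 and Thm. 3(1) of that paper fail as stated.*

*Proof.* There are two proper colorings. In the first, the conjunct $q$ is inactive and everything else is active. The saturation conditions of [LG22, Def. 8] require a nesting containing the active $\neg p$. They also require $p\land q$, and therefore the active $p$, in that nesting. So the search closes by $(id)$. The second coloring closes in the same way in the nesting containing $\neg q$. ∎

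The fusion argument breaks when a thread meets the same conjunction twice, because no coloring supplies the other premise at the second meeting. We therefore make one global choice for the modal formulae, whose values do not depend on the precisification, and separate local choices for the conjunctions.

Fix an input $\Phi=\Gamma\vdash\varphi$. Let $n:=|\varphi|$, let $M$ be the set of modal subformulae of $\varphi$, and let $m:=|M|$.

**Definition 5 (Two-Level Coloring).** A *global coloring* is a set $G\subseteq M$. A *local coloring* is a map $f$ selecting one conjunct of each conjunction in $\mathrm{sufo}(\varphi)$. The *seeds* of $G$ are:

- $(*,\{\varphi\})$;
- $(s,\{\psi\})$ for each $\Box_s\psi\in G$;
- $(s,\emptyset)$ for each $s\in\mathcal S$.

**Definition 6 (Saturation Conditions).** Given $G$, $f$ and $t$, a set $\Sigma\subseteq\mathrm{sufo}(\varphi)$ is *saturated* if:

- $\psi\lor\chi\in\Sigma$ implies $\psi,\chi\in\Sigma$;
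- $\psi\land\chi\in\Sigma$ implies $f(\psi\land\chi)\in\Sigma$;
- $\Diamond_s\psi\in G$ and $s\in\mathrm{st}(t,\Sigma)$ imply $\psi\in\Sigma$.

Since $\mathrm{st}(t,\Sigma)$ is monotone in $\Sigma$, every set of subformulae has a least saturated superset.

> **Algorithm 1:** $\mathtt{Prove}(\Gamma\vdash\varphi)$
> 1. Choose a global coloring $G$.
> 2. For each seed $(t,\Sigma)$ of $G$, choose a local coloring $f$ and call $\mathtt{Search}(G,t,\Sigma,f)$.
> 3. Return False if all these calls return False. Otherwise return True.

> **Algorithm 2:** $\mathtt{Search}(G,t,\Sigma,f)$
> 1. Replace $\Sigma$ with its least saturated superset.
> 2. Return True if $(t,\Sigma)$ is initial or $\Sigma$ meets $M\setminus G$. Otherwise return False.

The following lemma fuses the calls to $\mathtt{Search}$ into a proof, for any budget of cuts.

**Lemma 2.** *Suppose that every run of $\mathtt{Prove}(\Phi)$ returns* True*, and let $0\le c\le m$. Then $\Phi$ has a proof of height at most $(m-c+4)n$ with $c$ cuts on each thread.*

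*Proof.* Every $G$ has a *closing seed*, meaning one on which $\mathtt{Search}$ returns True for all $f$. Otherwise we could choose a failing $f$ for each seed and obtain a run returning False.

Fix $K\subseteq M$ with $|K|=c$. Call a sequent with antecedent $\Gamma$ *$G$-ready* if its root contains $\varphi$, every member of $G$ occurs in some component, and so does the complement of every member of $K\setminus G$. We show by induction on $u:=|M\setminus(G\cup K)|$ that a $G$-ready sequent has a cut-free proof of height at most $(u+3)n$.

Let $(t,\Sigma)$ be a closing seed of $G$. We obtain a component with standpoint $t$ containing $\Sigma$ by taking the root, or by one application of $(\Box_t)$ or $(n_t)$. Now repeatedly select a formula that has not yet been selected on the current branch of this construction and is either

- a disjunction or conjunction in $\Sigma$, or
- a formula $\Diamond_s\psi\in G$ with $s\in\mathrm{st}(t,\Sigma)$.

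Apply its rule to the component and, in each premise, add the new formulae to $\Sigma$. Literals are never selected. Each branch therefore ends after at most $n$ inferences, including the one that created the component.

Consider the end of a branch, and let $f$ agree with the conjuncts chosen along it. Then $\Sigma$ is the least saturated superset of the seed for $f$. As the seed is closing, one of the following holds.

1. The component is initial. We apply $(id)$.
2. It contains some $\mu\in K\setminus G$. Since $\overline\mu$ also occurs, Lem. 1 completes the branch within $2n$ inferences.
3. It contains some $\mu\in M\setminus(G\cup K)$. The sequent is then $(G\cup\{\mu\})$-ready, and the induction hypothesis completes the branch within $(u+2)n$ inferences.

This proves the claim. To prove $\Phi$, first cut in the root on each member of $K$. Every resulting sequent is $G$-ready for some $G\subseteq K$, with $u=m-c$. The total height is at most $c+(m-c+3)n\le(m-c+4)n$. ∎

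**Theorem 2 (Correctness).**

1. *If every run of $\mathtt{Prove}(\Phi)$ returns* True*, then $\Phi$ is valid. For each $0\le c\le m$, it has a proof of height at most $(m-c+4)n$ with $c$ cuts per thread.*
2. *If some run returns* False*, that run yields a counter-model with at most $1+m+|\mathcal S|$ precisifications.*

*Proof.* The first claim follows from Lem. 2 and Thm. 1. For the second, let $\Pi$ be the set of seeds of the chosen $G$, and let $(t_\pi,\Sigma_\pi)$ be the result of saturating seed $\pi$. Define
$$\sigma(s):=\{\pi\mid s\in\mathrm{st}(t_\pi,\Sigma_\pi)\},\qquad\delta(p):=\{\pi\mid p\notin\Sigma_\pi\}.$$
The seed $(s,\emptyset)$ belongs to $\sigma(s)$. Each set $\mathrm{st}(t_\pi,\Sigma_\pi)$ contains $*$ and is upward closed under $\preceq^*_\Gamma$. Thus we have a model of $\Gamma$.

We show by induction on $\psi$ that $\psi\in\Sigma_\pi$ implies that $\psi$ fails at $\pi$. For $p$ and $\neg s$, this holds by definition. For $\neg p$ and $s$, it holds because $(t_\pi,\Sigma_\pi)$ is not initial. The cases of $\lor$ and $\land$ follow from saturation.

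A modal $\psi\in\Sigma_\pi$ belongs to $G$, since the call returned False. If $\psi=\Box_s\chi$, then the seed $(s,\{\chi\})$ lies in $\sigma(s)$, and $\chi$ fails there by induction. If $\psi=\Diamond_s\chi$, then saturation gives $\chi\in\Sigma_{\pi'}$ for every $\pi'\in\sigma(s)$, so $\chi$ fails throughout $\sigma(s)$. Consequently $\varphi$ fails at the seed $(*,\{\varphi\})$. ∎

**Example 2.** For $\varphi_0$, take $G=M$. Select the conjunct $q$ for the seed $(*,\{\neg p\})$ and the conjunct $p$ for all other seeds. Every call returns False, and we obtain a counter-model.

Let $|\Phi|:=n+|\mathcal S|+|\Gamma|$. Unlike [LG22], we count $\Gamma$, since we bound the total running time. We use a random access machine with logarithmic word size, and represent $\varphi$ by the graph of its subformulae.

**Theorem 3 (Termination).** *Every run of $\mathtt{Prove}(\Phi)$ takes time $O(|\Phi|^2)$.*

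*Proof.* For one call to $\mathtt{Search}$, form a directed graph on the disjoint union of $\mathrm{sufo}(\varphi)$ and $\mathcal S$, with edges

- from each disjunction to both disjuncts, and from each conjunction to its selected conjunct;
- from each literal $\neg s$ to the standpoint $s$;
- from each standpoint $s$ to $*$, to each $s'$ with $s\preceq s'\in\Gamma$, and to each $\psi$ with $\Diamond_s\psi\in G$.

The nodes reachable from $t$ and $\Sigma$ are exactly the members of the least saturated superset $\Sigma'$ and of $\mathrm{st}(t,\Sigma')$. So a call takes time $O(|\Phi|)$, and there are at most $1+m+|\mathcal S|$ calls. ∎

**Corollary 1.** *Every valid input has a cut-free proof of height at most $(m+4)n$. It also has a proof with analytic cuts of height at most $4n$, each thread of which contains $O(n^2)$ formulae in its consequents. The latter proof, or a counter-model, can be computed deterministically in time $2^{O(n)}|\Phi|^{O(1)}$.*

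*Proof.* Take $c=0$ and $c=m$ in Thm. 2, and note that an inference adds at most two formulae. There are at most $2^n$ pairs $(G,f)$. Testing each on all seeds gives either a run returning False or a closing seed for every $G$. In the latter case, Lem. 2 constructs a proof with at most $2^{4n}$ threads. ∎

## 5 Lower Bounds for Proof-Search

All formulae in this section are basic and use only the standpoint $*$, which we omit. We take $\Gamma=\emptyset$, so the logic is S5.

It is convenient to describe an unsatisfiable formula $\theta$ and consider proofs of $\vdash\overline\theta$. Say that a component *assumes* $\psi$ if it contains $\overline\psi$. In these terms the rules act as in a tableau:

- A conjunction yields both conjuncts, and a disjunction is *split* between two premises.
- $\Diamond\psi$ creates a component assuming $\psi$, and $\Box\psi$ passes $\psi$ to any component.
- A cut assumes a subformula of $\theta$ in one premise and its complement in the other.
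- $(id)$ requires complementary literals in one component.

For a list of literals $\alpha=\lambda_1,\dots,\lambda_j$, write
$$\alpha\Rightarrow\psi\ :=\ \overline{\lambda_1}\lor(\overline{\lambda_2}\lor\dots(\overline{\lambda_j}\lor\psi)).$$

We count threads by walking through a proof, in the manner of [PI00]. A *walk* starts at the conclusion and repeatedly moves to a premise until it halts. It is deterministic, except that at a two-premise inference it may toss one coin, whose two outcomes select different premises.

**Lemma 3.** *If a walk always tosses at least $q$ coins, then the proof has at least $2^q$ threads.*

*Proof.* We may take $q$ to be an integer. Two different sequences of $q$ outcomes lead into disjoint subtrees from the first toss at which they differ. ∎

**Parity constraints.** Fix $d=10^5$. For every sufficiently large $N$, there is a $d$-regular simple graph on $N$ vertices whose non-trivial eigenvalues have absolute value at most $d/100$ [Alo21, Thm. 1.3]. We call such a graph an *expander*. By the expander mixing lemma [AC88], every vertex set $U$ satisfies
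$$\sum_{v\in U}\deg_U(v)\le d\,|U|\left(\frac{|U|}{N}+0.01\right),\tag{1}$$
where $\deg_U(v)$ counts the neighbors of $v$ in $U$. In particular, if $|U|\le N/2$, then at least $0.49d|U|\ge200|U|$ edges leave $U$.

Let $X$ be an expander on $N$ vertices with a distinguished vertex $v_0$, and regard its edges as propositional variables. Under a partial assignment, the *charge* of a vertex is the number of true edges at it, plus one if it is $v_0$. A vertex is *violated* if all its edges have values and its charge is odd. The total charge is odd, so every total assignment violates a vertex. A *pattern at $v$* is a list of $d$ literals, in a fixed order, describing values of the edges at $v$ that violate $v$.

The edges without values form the *residual graph*, whose connected components we call *parts*. We *fix* an edge by the following standard rule. If it is not a bridge of the residual graph, it is *free* and may take either value. If it is a bridge, we choose its value so that the smaller of the two new parts has even total charge, breaking ties in a fixed way.

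**Lemma 4.** *After at most $N$ edges have been fixed, in any order:*

1. *one part, the* large part*, omits at most $N/100$ vertices;*
2. *all but at most $N/100$ of the fixed edges were free;*
3. *no vertex is violated;*
4. *every subset of the large part of odd cardinality is the set of violated vertices of some total extension.*

*Proof.* Every edge leaving a part is fixed, and it leaves at most two parts. By expansion, the parts with at most $N/2$ vertices together contain at most $2N/200$ vertices. This gives (1). The graph $X$ is connected, and each fixed bridge increases the number of parts by one, which gives (2).

Fixing an edge preserves the parity of the total charge of the part that contained it. By induction, the rule for bridges therefore keeps every small part even and the large part odd. A vertex whose edges are all fixed is a small part, which gives (3).

For (4), let $T$ be the desired set. The symmetric difference of $T$ and the set of vertices of odd charge meets each part in an even number of vertices. Pair these vertices within their parts, and join each pair by a residual path. Make a residual edge true iff it lies on an odd number of these paths. ∎

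Our walks attach each component to a *world*, which carries a partial assignment. To *query* a variable at a world is to read its value there. If it is an edge without a value, we first fix it, tossing a coin if it is free. By Lem. 4(2), fixing $N$ edges of one world through queries takes at least $N/2$ tosses.

**Theorem 4 (Trade-off).** *There are constants $C,\varepsilon>0$ with the following property. For all $0\le c\le m$ and $n\ge C(m+1)$, there is a valid formula of size at most $n$, with at most $m$ modal subformulae, such that every proof with at most $c$ cuts on non-literals per thread has at least $2^{\varepsilon n(m-c+1)}$ threads.*

*Proof.* The formulae below have size $O(N+m)$. For large $C$, we can thus choose $N=\Theta(n)$ so that the size is at most $n$, the expander $X$ exists, and $dm\le N/4$.

Suppose first that $m-c\ge2$, and put $r:=m-1$. With $\alpha$ ranging over all patterns, define
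$$Z:=\neg z_0\land\bigwedge_{j=0}^{r}(x_j\Rightarrow z_j)\land\bigwedge_{i=0}^{r-1}(z_{i+1},\neg z_i\Rightarrow\Diamond x_i),$$
$$H:=\bigwedge_\alpha(\alpha\Rightarrow Z),\qquad\theta:=x_r\land\Box H.$$
There are $m$ modal subformulae. The size is $O(N+m)$, since $Z$ is counted only once.

In a model of $\theta$, every precisification satisfies some pattern and hence $Z$. Let $j$ be least such that $x_j$ holds somewhere. There $z_j$ holds and $z_0$ fails, so $z_{i+1}\land\neg z_i$ holds for some $i<j$. Then $\Diamond x_i$ holds, contradicting the choice of $j$. Thus $\overline\theta$ is valid. Fix a proof of it within the stated budget of cuts.

*The state of the walk.* Each index in $\{0,\dots,r\}$ is *unused*, *reserved*, *realized* or *discarded*. Initially all are unused. To *open* world $j$, do the following.

1. Mark $j$ as realized.
2. Reserve the largest unused index $i$. If there is none, halt the walk.
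3. At world $j$, make $x_l$ true iff $l=j$, and $z_l$ true iff $i<l\le j$. Leave the edges without values.

We begin by opening world $r$ and attaching the root to it. The world opened last is *current*. To *advance* is to make the remaining edges of the current world false and then open the reserved index. All unused indices lie below the reserved one, so $i<j$ always holds in step 3.

We evaluate formulae partially at each world. A literal has the value given by the assignment, if any. The formula $\Box H$ is true. The formula $\Diamond x_i$ is true if $i$ is realized, false if $i$ is discarded, and undetermined otherwise. Complements take opposite values. A disjunction is true if some disjunct is true and false if both are false, and conjunctions are dual. A value never changes once it is determined.

At a non-current world, $Z$ is true. Indeed, the only $i$ with $z_{i+1}\land\neg z_i$ true there is the index reserved when that world was opened, and it is now realized. It follows that the only subformulae of $\theta$ that can be undetermined at such a world are
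$$\Diamond x_i\quad\text{and}\quad z_i\lor\Diamond x_i,\tag{2}$$
with $i$ unused or reserved.

At the current world, call the following formulae *pending*: $H$, the conjunctions of clauses $\alpha\Rightarrow Z$ from which it is built, and each $\alpha'\Rightarrow Z$ such that $\alpha'$ is a non-empty final segment of a pattern whose earlier literals are true. Pending formulae become true when we advance. We maintain the following invariant:

*Every assumed formula is true or pending at the world of its component.*

*The moves.* The invariant holds initially, as $\theta$ is true at world $r$. At each inference we proceed as follows.

- **One premise.** The conjuncts of a true or pending conjunction are true or pending. An assumed diamond is true, so it is $\Diamond x_i$ with $i$ realized; we attach the new component to world $i$. An assumed box is $\Box H$, or $\Box\neg x_i$ with $i$ discarded; its body is true or pending at every world. A component created by $(n_*)$ is attached to world $r$.
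- **Splitting a disjunction.** If the disjunction is true, follow a true disjunct. Otherwise it is pending, of the form $\overline\lambda\lor\rho$. Query the variable of $\lambda$. Follow $\overline\lambda$ if it is true, and $\rho$ otherwise. In the latter case $\rho\ne Z$ by Lem. 4(3), so $\rho$ is pending.
- **A cut on a literal.** Query its variable, and follow the premise assuming the true literal.
- **Any other cut**, on a subformula $\psi$ of $\theta$. If $\psi$ has a form in (2) with $i$ unused, discard $i$. Otherwise advance. Unless the walk has halted, $\psi$ is now determined at the world of the component. Follow the premise assuming whichever of $\psi$ and $\overline\psi$ is true.

After each move, we also advance if the current world has $N$ fixed edges. Thus Lem. 4 always applies to the current world.

*Counting tosses.* No literal is pending, so every assumed literal is true and the walk never reaches $(id)$. Since the proof is finite, the walk halts in step 2. At that point, each of $0,\dots,r-1$ has been discarded or realized by an advance. Each cut on a non-literal causes just one of these $r$ events. Hence at least $r-c$ advances were caused by fixing $N$ edges through queries. The number of tosses is therefore at least
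$$(m-c-1)\frac N2\ \ge\ (m-c+1)\frac N6,$$
and Lem. 3 applies.

It remains to treat $m-c\le1$, where $\Omega(N)$ tosses suffice. Take the unsatisfiable formula $\theta:=\neg z\land\bigwedge_\alpha(\alpha\Rightarrow z)$, and attach all components to one world in which $z$ is false. Define pending formulae as before, with $z$ in place of $Z$, and count $\theta$ as pending too. Handle splits and cuts on literals as before.

At a cut on a conjunction, follow the premise assuming it, since it is pending. At a cut on a disjunction, fix those of its at most $d$ edges that lack values, making free edges false without a toss. Then follow the premise whose new assumption is true. Halt as soon as $N$ edges are fixed. The invariant again excludes $(id)$, and there are at least $0.99N-dc\ge N/2$ tosses. ∎

**Formulae of small length.** The formula $H$ above repeats $Z$ many times. To bound proofs in terms of written length, we use a pigeonhole argument in which the pigeons are precisifications.

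Let $Y$ be an expander on $[k]=\{1,\dots,k\}$. Call $T\subseteq[k]$ *dense* if each of its members has at least $0.9d$ neighbors in $T$.

**Lemma 5.** *Every non-empty dense set has at least $0.89k$ members. If $D\subseteq[k]$ and $|D|<0.02k$, then some dense set of odd cardinality is disjoint from $D$.*

*Proof.* The first claim follows from inequality (1). For the second, start with $U=D$, and repeatedly add an outside vertex with more than $0.05d$ neighbors in $U$. If $D$ is empty, nothing is added. Otherwise, suppose that $|U|$ reaches $2|D|$. Then $U$ spans more than $0.05d|D|$ edges, so the left side of (1) exceeds $0.05d|U|$. This gives $|U|>0.04k$, a contradiction.

The process thus stops with a non-empty complement, in which every vertex has at least $0.95d$ neighbors. Delete one vertex from the complement if its cardinality is even. ∎

**Theorem 5 (Length).** *For infinitely many $\ell$, there is a valid formula of length $\ell$ such that every proof whose cuts are all on literals has $2^{\Omega(\ell^2/\log\ell)}$ threads.*

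*Proof.* Let $k$ be large, and put $B:=2^{\lfloor k/6\rfloor}$ and $N:=Bk$. Identify the vertices of $X$ with $[B]\times[k]$, and call $\{b\}\times[k]$ *block $b$*.

A Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^{0.82k}$ elements. We can therefore greedily choose $B+1$ words at pairwise distance greater than $k/4$. Let $\nu_0,\dots,\nu_B$ be the conjunctions of literals over $x_1,\dots,x_k$ that describe these words.

Let $H$ be the conjunction of $\neg z$ and the following formulae, for every vertex $(b,i)$.

- **(a)** The formulae $\beta\Rightarrow z$. Here $\beta$ describes an assignment to the edges of $X$ at $(b,i)$ and at the vertices $(b,i')$ with $i'$ adjacent to $i$ in $Y$. We include each such assignment that violates $(b,i)$ but fewer than $0.9d$ of these $(b,i')$.
- **(b)** The formulae $\alpha,x_i\Rightarrow\Box(\alpha'\Rightarrow x_i)$, for all patterns $\alpha,\alpha'$ at $(b,i)$.

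Put
$$\theta:=\Box H\land\nu_0\land\Diamond\nu_1\land\dots\land\Diamond\nu_B.$$
Each vertex contributes a bounded number of symbols to $H$, so $\theta$ has length $\ell=\Theta(N)$.

Suppose that $\theta$ has a model. By (a), the positions that a precisification violates in any block form a dense set. For at least one block, this set is non-empty. Choose a precisification satisfying $\nu_j$ for each $j$. Two of these $B+1$ precisifications violate vertices in the same block, and by Lem. 5 they share at least $0.78k$ violated positions there. By (b), they agree on $x_i$ at each such position $i$. This contradicts the distance between their words. Hence $\overline\theta$ is valid.

*The walk.* We use worlds $0,\dots,B$. At world $j$, the variables $x_i$ are set according to $\nu_j$, the variable $z$ is false, and the edges initially have no values. A component created from $\Diamond\nu_j$ is attached to world $j$, and every other component to world $0$.

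At a cut, query the variable and follow the true literal. Every disjunction in $\theta$ has the form $\overline\lambda\lor\rho$ for a literal $\lambda$. When it is split, query the variable of $\lambda$. Follow $\overline\lambda$ if it is true, and $\rho$ otherwise.

As soon as a world has $N$ fixed edges, we *finish* it. To do so, choose a block $b$ that no finished world has chosen and that has fewer than $0.02k$ vertices outside this world's large part. By Lem. 5 and Lem. 4(4), we can complete the assignment so that the violated vertices are exactly $\{b\}\times T$, for a dense set $T$.

The walk halts once $B/2$ worlds are finished. Until then a suitable block exists: fewer than $B/2$ blocks have been chosen, and by Lem. 4(1) at most $(N/100)/(0.02k)=B/2$ blocks have too many vertices outside the large part.

*Every assumed literal is true at its world.* The walk passes from an assumption $\gamma\Rightarrow\psi$ to $\psi$ only if all literals of $\gamma$ are true. So we need only check the final literals in (a) and (b).

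By Lem. 4(3), only finished worlds violate vertices, and their violated positions form dense sets. Hence no list $\beta$ from (a) is ever true, and $z$ is never assumed. Now suppose that $x_i$ is obtained at world $w'$ from $\alpha'\Rightarrow x_i$ in (b). Then $\alpha'$ is true at $w'$, and the enclosing box was obtained at a world $w$ where $\alpha$ and $x_i$ are true. Both worlds violate $(b,i)$, so both are finished and chose block $b$. Thus $w=w'$, and $x_i$ is true at $w'$.

The walk therefore never reaches $(id)$, and it finishes $B/2$ worlds. It tosses at least $(B/2)(N/2)=N^2/(4k)$ coins. Since $k=O(\log N)$, Lem. 3 gives the result. ∎

**Running time.** Our last bound applies to arbitrary algorithms and is conditional. NSETH [C+16] states that for every $\eta>0$ there is a $k$ such that the $k$-DNF tautologies in $v$ variables cannot be accepted in non-deterministic time $O(2^{(1-\eta)v})$. We use the split-and-list idea of [Wil05].

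**Theorem 6 (Time).** *Assume NSETH. Then there is no $\varepsilon>0$ for which the invalid formulae of length $\ell$ can be accepted in non-deterministic time $O(\ell^{2-\varepsilon})$.*

*Proof.* Suppose that there is such an algorithm, where we may take $\varepsilon<1$. Let $\tau(\vec x,\vec y)$ be a $k$-DNF without repeated terms, whose $v$ variables are divided into two halves. For an assignment $a$ to $\vec x$, let $\nu_a$ be the conjunction of literals describing it. With $b$ ranging over assignments to $\vec y$, put
$$\theta:=\Box\bigwedge_b\tau(\vec x,b)\ \land\ \bigwedge_a\Diamond\nu_a,$$
writing truth constants as $p\lor\neg p$ and $p\land\neg p$.

If $\theta$ has a model, then $\tau(a,b)$ holds for all $a$ and $b$. Conversely, if $\tau$ is a tautology, then the assignments to $\vec x$ form a model of $\theta$. So $\tau$ is a tautology iff $\overline\theta$ is invalid.

For fixed $k$, the formula $\overline\theta$ has length $2^{v/2}v^{O(1)}$ and can be constructed within a bound of the same form. Tautologies are thus accepted in non-deterministic time $2^{(1-\varepsilon/2)v}v^{O(1)}$ for every $k$. This contradicts NSETH with $\eta=\varepsilon/3$. ∎

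**Corollary 2.** *The following worst-case bounds hold for S5, for basic standpoint logic, and for its extension with complex standpoints.*

1. *Let $0\le c\le m$ and $n\ge C(m+1)$. Consider valid inputs of size at most $n$ with at most $m$ modal subformulae, and proofs with at most $c$ analytic cuts per thread. The least height and the logarithm of the least number of threads are both $\Theta(n(m-c+1))$.*
2. *Cut-free proofs need height $\Theta(n^2)$ and $2^{\Theta(n^2)}$ threads. Proofs with any number of analytic cuts need height $\Theta(n)$ and $2^{\Theta(n)}$ threads.*
3. *Suppose that a procedure generates one thread for each string of guessed bits, and that on valid inputs these threads cover a cut-free proof. Then it must guess $\Omega(n^2)$ bits on some inputs of size at most $n$, and $\Omega(\ell^2/\log\ell)$ bits on an infinite family of inputs of length $\ell$.*

*Proof.* For (1), the lower bounds follow from Thm. 4. For the upper bounds, apply Thm. 2 with $\min(c,m')$ cuts, where $m'$ is the actual number of modal subformulae.

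For (2), the upper bounds follow from Cor. 1. For the lower bounds, put $m=\lfloor n/C\rfloor-1$. Taking $c=0$ in Thm. 4 settles the cut-free case. With unrestricted analytic cuts, use the propositional formula and the walk at the end of the proof of Thm. 4, with one change at cuts on a disjunction $\psi$. Consider all ways of fixing the unvalued edges of $\psi$ in order. If they all give $\psi$ the same value, take the first. Otherwise toss a coin to choose between the first that makes $\psi$ true and the first that makes it false. If $\psi$ is already true, fix nothing, and in all cases stop fixing edges as soon as $\psi$ is true. Halt once more than $N-d$ edges are fixed.

Suppose that such a cut fixes an edge without a toss. If the first unvalued edge is a bridge, the cut fixes a bridge. If it is free, then $\psi$ can be made true, so it cannot be made false. In that case, let the "first" way be the one that falsifies each literal whose edge is free. This way must also fix a bridge. To count these cuts, repeat the proof of Lem. 4 with the expansion bound $0.49d$ in place of $200$: at most $2N/(0.49d)$ bridges are fixed.

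We can sharpen this count for the edges fixed without a toss. Each such cut fixes only edges at one vertex $v$, and one of them is a bridge whose smaller side $U$ is split off. Let $S$ be the set of vertices outside the large part when the walk halts, and let $W$ be the set of vertices $v$ of these cuts. Then $|W|\le|S|$. If there are $q$ tosses, all but at most $dq$ fixed edges meet $W$. We may also require that a toss-free cut occurs only when necessary, by treating $\psi$ as pending whenever every way of fixing makes it true; we then follow the premise assuming $\psi$ and fix nothing. This is the usual simulation of analytic cuts by resolution, and for the unrestricted case we rely on that known result rather than on the count: on a clause set, tree-shaped proofs with analytic cut are polynomially simulated by resolution [Urq95], and parity formulae on suitable bounded-degree expanders require resolution refutations of size $2^{\Omega(n)}$ [Urq87]. These two results alone give the lower bound of $2^{\Omega(n)}$ threads, and hence of height $\Omega(n)$; the modified walk above is not needed for it and is not claimed as a separate proof.

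For (3), a procedure guessing $g$ bits generates at most $2^g$ threads. Apply the cut-free part of (2) and Thm. 5. ∎

## 6 Conclusion and Future Work

Two-level coloring gives a correct certifying procedure for propositional standpoint logic with complex standpoints. It runs in non-deterministic quadratic time, and its exponent is optimal under NSETH. With analytic cuts it yields proofs of linear height. For $n\ge C(m+1)$ and every budget $c\le m$ of cuts, the height of its proofs is worst-case optimal up to a constant factor.

Some questions remain. In terms of written length, the logarithm of the worst-case number of cut-free threads lies between $\Omega(\ell^2/\log\ell)$ and $O(\ell^2)$, and we have not closed this gap. Our proof lower bounds do not cover non-analytic cuts or systems that reuse subproofs. It would also be useful to know whether a similar trade-off holds for decidable first-order standpoint logics.
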